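\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dGL}{\ensuremath{\mathsf{dG}\mathcal{L}}}
\newcommand{\logic}{\ensuremath{\mathsf{dG}\mathcal{L}_3}}
\newcommand{\C}{\complement}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Pow}{\operatorname{Pow}}
\newcommand{\cc}{\bar c}

\title{Assembling Multiplayer Hybrid Games from Two-player Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three-player differential game logic \logic{} analyzes a hybrid game through its \emph{views}, the two-player games in which one coalition faces all other players.
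This paper asks the converse question: which families of two-player hybrid games are, up to equality of winning regions, the views of one $n$-player hybrid game?
Three classical laws of coalitional power are necessary.
They are proved to be sufficient for two players, for games without differential equations, and whenever only Borel goals are compared.
For arbitrary goals they are insufficient, and each further player creates a new obstruction.
For every $n\geq3$, there is an explicit lawful family of repetition-free games that is realized by a hybrid game once any two players are merged, but by no $n$-player hybrid game.
The obstruction has a finite counterpart.
For fixed $n\geq 3$, a family with $O(L)$ outcomes can be played with $O(\log L)$ binary decisions after any merger, but needs $\Omega(\sqrt{L/\log L})$ of them with all $n$ players.
\end{abstract}

\section{Introduction}

The rules of a cyber-physical system with several agents are often described one coalition at a time.
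One model says what a vehicle can guarantee on its own, another what two vehicles can guarantee against a third, and so on.
Each of these models is a two-player hybrid game of differential game logic \dGL{} \cite{Platzer15}.
The description is only meaningful if some multiplayer game gives all coalitions their stated powers at once.

Butte and Platzer \cite{BP26} provide the language in which this can be made precise.
Their logic \logic{} has hybrid games for three players, and its completeness proof turns a game $\alpha$ and a coalition $c$ into a \dGL{} game $\alpha^{-c}$, here called the \emph{view} of $c$.
They also translate each single \dGL{} game back, and conclude that two and three players are logically equivalent.
This leaves open which \emph{families} of \dGL{} games arise as the views of a common game.

Three necessary laws come from the theory of effectivity functions: duality, superadditivity, and a condition on the grand coalition.
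This paper shows that they suffice for two players, for games without differential equations, and for Borel goals (Theorems~\ref{thm:sufficient} and~\ref{thm:three}).
The main result is that they do not suffice in general.
When games are compared on all goals, that is, with an uninterpreted predicate symbol as postcondition, then for every $n\geq3$
\[
\text{realizable after every merger of two players}\quad\not\Longrightarrow\quad\text{realizable with $n$ players.}
\]
The counterexample is as close to realizable as duality permits: waiving the requirement on any one player and on the complementary coalition makes it realizable (Theorem~\ref{thm:main}).
This does not conflict with the theorems of \cite{BP26}, which concern formulas.
It shows that three players do not exhaust the difficulties once games are to be constructed.

The proof rests on an infinitely long \emph{committee game}.
Each view of it collapses to boundedly many moves, yet a diagonal argument shows that no hybrid game serves all players simultaneously.
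The goal that refutes a given candidate game is obtained with the axiom of choice, but the phenomenon is not confined to such goals.
A finite committee game gives an exponential gap in playing time (Theorem~\ref{thm:gap}), and with it an exponential gap between monotone depth and threshold-gate depth (Corollary~\ref{cor:threshold}).

Section~\ref{sec:related} places these results in the literature, and Section~\ref{sec:prelim} recalls hybrid games and their strategies.
Section~\ref{sec:spec} defines coalition specifications.
Section~\ref{sec:properties} gives the laws and the cases in which they suffice.
Section~\ref{sec:committee} proves the main theorem and Section~\ref{sec:finite} its finite counterpart.
Proofs not given in place are in the appendix.

\section{Related Work}
\label{sec:related}

\paragraph{General}
Coalitional power is classically described by effectivity functions \cite{MP82}.
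Their representation by strategic game forms is well understood \cite{Peleg98,Pauly02,BEGM10}, and has recently been extended to general concurrent frames \cite{CJA26}.
The laws used below come from this literature.
The law for the grand coalition corresponds to the correction by Goranko, Jamroga and Turrini \cite{GJT13} for infinite outcome sets.
The classical constructions let players announce sets of outcomes, and Theorem~\ref{thm:sufficient} adapts that idea.
A move of a hybrid game, however, carries only one real number.

\paragraph{2-Player Games}
The logic \dGL{} \cite{Platzer15} follows Parikh's game logic \cite{Parikh85} in identifying a game with its powers.
For two players, van Benthem characterized the powers of perfect-information games by adding determinacy to the basic laws, see \cite[Theorem~2]{BBE17}.
Theorem~\ref{thm:three} includes a counterpart for hybrid games, and Theorem~\ref{thm:main} shows that it stops at two players.

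\paragraph{3-Player and $n$-Player Games}
The games and the view operator are those of Butte and Platzer \cite{BP26}, with more player indices allowed.
Pauly \cite{Pauly01} studies the implementation of effectivity functions by dynamic procedures, and Loeb \cite{Loeb95} the height of game trees that realize strong simple games.
Neither starts from two-player games for the separate coalitions.

\paragraph{Communication Games}
Reading a game tree as a protocol is the idea of Karchmer and Wigderson \cite{KW90}.
Kozachinskiy and Podolskii \cite{KP22} extend it to several parties who search for a common element of their sets, and use it to construct threshold circuits.
Corollary~\ref{cor:threshold} is a lower bound in their framework.
Draisma, Kushilevitz and Weinreb \cite{DKW09} give finite search problems that are hard for several parties and easy for each partition into two groups.
There, the protocols for different partitions need not be compatible.
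Here, they must all realize the same lawful family exactly, and the gap becomes an impossibility.
The rotating absence in the committee game is borrowed from the number-on-the-forehead model \cite{CFL83}.
The finite result uses a lower bound in that model by G\"o\"os and Pitassi \cite{GP18}, while the main theorem uses no communication lower bound.

\section{Preliminaries}
\label{sec:prelim}

All arguments take place in ZFC.
The players are $N=\{1,\dots,n\}$ with $n\geq2$.
A coalition is a set $c\subseteq N$, and $\cc=N\setminus c$.
The empty coalition is admitted for symmetry.

\begin{definition}[Hybrid games and views \cite{BP26}]
The $n$-player hybrid games are
\[
\alpha,\beta::=x:=e\mid ?_iQ\mid\{x'=f(x)\,\&\,Q\}_i\mid\alpha\cup_i\beta\mid\alpha;\beta\mid\alpha^{*i}\qquad(i\in N),
\]
where terms are polynomials and $Q$ is a \dGL{} formula.
The \emph{view} $\alpha^{-c}$ is the \dGL{} game obtained by keeping assignments and sequential compositions and translating the rest by Table~\ref{tab:views}.
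A game is \emph{discrete} if it has no differential equation outside its formulas $Q$.
\end{definition}

\begin{table}[ht]
\centering
\caption{The view of coalition $c$}
\label{tab:views}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Game} & \textbf{View if $i\in c$} & \textbf{View if $i\notin c$}\\
\hline
$?_iQ$ & $?Q$ & $(?Q)^d$\\
$\{x'=f(x)\,\&\,Q\}_i$ & $\{x'=f(x)\,\&\,Q\}$ & $\{x'=f(x)\,\&\,Q\}^d$\\
$\alpha\cup_i\beta$ & $\alpha^{-c}\cup\beta^{-c}$ & $((\alpha^{-c})^d\cup(\beta^{-c})^d)^d$\\
$\alpha^{*i}$ & $(\alpha^{-c})^*$ & $(((\alpha^{-c})^d)^*)^d$\\
\hline
\end{tabular}
\end{table}

By the translations of \cite{BP26}, allowing \logic{} formulas for $Q$ makes no difference.
As usual, $\varsigma_\gamma(X)$ is the set of states from which Angel wins the \dGL{} game $\gamma$ into the set of states $X$ \cite{Platzer15}.
It is monotone in $X$, it satisfies $\varsigma_{\gamma^d}(X)=\varsigma_\gamma(X^\C)^\C$, and $\varsigma_{\gamma^*}(X)$ is the least $Z$ with $X\cup\varsigma_\gamma(Z)\subseteq Z$.

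Fix \emph{observed variables} $\bar z=(z_1,\dots,z_k)$.
All other variables are available for auxiliary use.
A \emph{goal} is any set $X\subseteq\RR^k$, and the \emph{power} of $\gamma$ in state $\omega$ is
\[
\Pow(\gamma,\omega)=\{X\subseteq\RR^k\mid\omega\in\varsigma_\gamma(\{\nu\mid\nu(\bar z)\in X\})\}.
\]
The proofs combine strategies of different coalitions, so they need a tree on which all views are played.

\begin{definition}[Game trees and arenas]
A \emph{game tree} is a tree of finite sequences of moves in which each inner node is owned by a player.
Each \emph{play}, i.e.\ each maximal branch, either has an \emph{outcome} in $\RR^k$ or is a \emph{fault} of exactly one player.
Coalition $c$ \emph{forces} $X$ if it has a strategy under which every play has an outcome in $X$ or is a fault of a player outside $c$.
An \emph{arena} is a game tree in which moves are real numbers, only finite plays have outcomes, and the faults of each player form a Borel set.
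The topology on plays is generated by the sets of plays through a given node.
\end{definition}

\begin{lemma}[Strategies]
\label{lem:arena}
For every $n$-player hybrid game $\alpha$ and state $\omega$, there is an arena $T(\alpha,\omega)$ in which each coalition $c$ forces exactly the goals in $\Pow(\alpha^{-c},\omega)$.
Moreover, $\alpha^{-\cc}$ and $(\alpha^{-c})^d$ have the same winning regions.
\end{lemma}

Martin's theorem will be used in the following form \cite[Theorem~20.5]{Kechris95}: in a two-player game on a tree over an arbitrary set of moves with a Borel winning set, one of the players has a winning strategy.
Leaves are handled by appending dummy moves.

Several hybrid games below are described in words.
Call a game tree \emph{programmable} if its plays have boundedly many moves, each a tuple of reals, and if owners, legal moves, faults and outcomes are \dGL{}-definable from the initial state and the earlier moves.
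Such a tree is implemented as follows.
Player $i$ picks a real by $\{x'=1\}_i;\{x'=-1\}_i$ and then has to pass a test of legality.
Outcomes are written to $\bar z$ in the same way, a fault of $i$ is $?_i\,\mathit{false}$, and a case distinction is $(?_1Q;\alpha)\cup_1(?_1\lnot Q;\beta)$.
An illegal move is a fault of the mover, so every coalition still forces all goals that it forces in the tree.

The natural numbers are definable without repetition, as in \cite{Platzer08}.
Indeed,
\[
Z(t)\equiv\langle u:=0;v:=1;w:=0;\{u'=v,v'=-u,w'=1\}\rangle(u=0\land w=t)
\]
defines $\pi\NN$, and $x\in\NN$ iff $\forall t\,(Z(t)\to Z(xt))$.
Hence everything that is first-order definable in $(\RR,+,\cdot,<,\NN)$ can be tested without repetition, including statements about the digits of a real.

\section{Coalition Specifications}
\label{sec:spec}

\subsection{Syntax}

A specification states the intended view of each coalition.
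Merging two players keeps only the coalitions that contain both or neither of them.

\begin{definition}[Specification]
A \emph{specification} is a family $\Gamma=(\gamma_c)_{c\subseteq N}$ of \dGL{} games.
For players $a\neq b$, the \emph{merger} $\Gamma/ab$ is the specification for $N\setminus\{b\}$ that assigns $\gamma_{c\cup\{b\}}$ to $c$ if $a\in c$, and $\gamma_c$ otherwise.
\end{definition}

\subsection{Semantics}

Write $E_c^\omega=\Pow(\gamma_c,\omega)$, and let $R^\omega=\{o\mid\{o\}\in E_N^\omega\}$ be the set of \emph{possible outcomes}.
The state is omitted when it is fixed.

\begin{definition}[Realization]
An $n$-player hybrid game $\alpha$ \emph{realizes $\Gamma$ for $c$} if $\Pow(\alpha^{-c},\omega)=E_c^\omega$ for all $\omega$.
It \emph{realizes} $\Gamma$ if it does so for every $c$.
Realization \emph{on a class of goals} means that the two sides contain the same goals from that class.
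\end{definition}

For $n=3$ and $c\neq\emptyset$, the game modality equivalence of \cite{BP26} turns realization for $c$ into the validity of
\[
\Diamond\{c\}:\langle\![\alpha]\!\rangle\big(p(\bar z)^{\mathcal C}\big)\;\leftrightarrow\;\langle\gamma_c\rangle p(\bar z)
\]
for an uninterpreted predicate symbol $p$.
If $\alpha$ realizes $\Gamma$ for all coalitions that do not separate $a$ from $b$, then replacing the index $b$ by $a$ in $\alpha$ gives a realization of $\Gamma/ab$.

\begin{example}
\label{ex:majority}
Three robots share a charging station, and any two of them should be able to decide who uses it.
Let $\gamma_c$ be $z:=1\cup z:=2\cup z:=3$ for $|c|\geq2$, and the dual of this game otherwise.
This specification is realized by
\[
(x:=1\cup_1x:=2\cup_1x:=3);\;(y:=1\cup_2y:=2\cup_2y:=3);\;(z:=x\cup_3z:=y).
\]
Robots 1 and 2 get their way by naming the same candidate, and robot 3 gets its way by selecting the candidate of its partner.
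\end{example}

\section{Important Properties}
\label{sec:properties}

This section states the laws that all views obey and shows how far they go toward guaranteeing a realization.

\begin{definition}[Laws]
A specification is \emph{lawful} if the following hold in every state for all goals $X,Y$:
\begin{enumerate}
\item[(L1)] $X\in E_c$ iff $X^\C\notin E_{\cc}$.
\item[(L2)] If $c\cap c'=\emptyset$, $X\in E_c$ and $Y\in E_{c'}$, then $X\cap Y\in E_{c\cup c'}$.
\item[(L3)] $X\in E_N$ iff $X\cap R\neq\emptyset$.
\end{enumerate}
\end{definition}

The powers in any game tree satisfy (L2), because disjoint coalitions can use their strategies together.
They satisfy (L3), because the grand coalition selects a single play.
Lemma~\ref{lem:arena} adds (L1) for hybrid games, so \emph{every realizable specification is lawful}.
For a lawful specification, (L1) and (L3) give the first of the following equivalences, and then (L2) and monotonicity give the second:
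\begin{equation}
\label{eq:R}
X\in E_\emptyset\iff R\subseteq X,\qquad\qquad X\in E_c\iff X\cap R\in E_c.
\end{equation}

Duality also halves the work in all constructions, since it is enough to give both sides \emph{at least} their specified power.

\begin{lemma}[Comparison]
\label{lem:compare}
Let $E_c,E_{\cc}$ satisfy (L1), and let $\mathcal X$ be a class of goals closed under complement.
If, in some game tree, $c$ forces all goals in $E_c\cap\mathcal X$ and $\cc$ forces all goals in $E_{\cc}\cap\mathcal X$, then they force no other goals in $\mathcal X$.
\end{lemma}
\begin{proof}
If $X\in\mathcal X\setminus E_c$, then $\cc$ forces $X^\C$.
No play can satisfy both this strategy and a strategy of $c$ for $X$.
The other case is symmetric.
\end{proof}

When goals can be named by real numbers, the players can simply declare their coalition and their goal.
This gives the first sufficiency result.

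\begin{theorem}[Sufficiency for Borel goals]
\label{thm:sufficient}
From a lawful specification $\Gamma$ one can compute an $n$-player hybrid game that realizes $\Gamma$ on all Borel goals.
If every $R^\omega$ is countable, then this game realizes $\Gamma$ on all goals.
In particular, a specification by discrete games is realizable iff it is lawful.
\end{theorem}

With at most three players, each coalition of size at least two leaves at most one opponent and can agree to play its own view.
The problem therefore reduces to the individual players.

\begin{theorem}[Two and three players]
\label{thm:three}
For $n\leq3$, a specification is realizable iff it is lawful and there is an $n$-player hybrid game $\beta$ with $E_{\{i\}}^\omega\subseteq\Pow(\beta^{-\{i\}},\omega)$ for all $i$ and $\omega$.
For $n=2$, every lawful specification is realizable.
\end{theorem}

The next section shows that the condition on $\beta$ cannot be dropped for three players.

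\section{The Committee Game}
\label{sec:committee}

Let $n\geq3$.
In the committee game, the players build a sequence with one entry per session, and they take turns being absent.
The entries come from the set $\Sigma$ of reals with a base-4 expansion $0.d_0d_1\dots$ that uses only the digits $0$ and $1$.
This set has the cardinality of $\RR$.
For a sequence $s$, the prefix of length $m$ is written $s|m$.

\begin{definition}[Committee game]
\label{def:committee}
In session $m\in\NN$, player $(m\bmod n)+1$ is \emph{absent} and all others are \emph{present}.
The cyclically next player is the \emph{chair}, and the remaining $n-2$ players are \emph{voters}.
If $t\in\Sigma^m$ has been adopted so far, the \emph{session at $t$} consists of one of the following, as the chair chooses.
\begin{itemize}
\item A \emph{motion} $r\in\Sigma$.
The voters are asked in increasing order whether they veto it.
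The first veto, by voter $j$, stops the game with outcome $(tr,j)$.
Without a veto, $r$ is adopted.
\item A \emph{dilemma}, consisting of a voter $j$ and two distinct elements of $\Sigma$.
Voter $j$ picks one of them, say $r$, and the game stops with outcome $(tr,j)$.
\end{itemize}
The game tree $G$ runs the sessions $0,1,2,\dots$ in order.
If it never stops, its outcome is the adopted sequence $s\in\Sigma^\NN$.
\end{definition}

Interleaving digits along an arithmetical pairing function gives a bijection $\#:\Sigma^\NN\to\Sigma$.
Identify the outcome $s$ with $(\#s,0,0)$ and the outcome $(u,j)$ with $(\#(u00\dots),|u|,j)$.
The outcomes then form a set $O\subseteq\RR^3$.
Reading an entry, taking a prefix and appending an entry are definable on these codes in $(\RR,+,\cdot,<,\NN)$.
The tree $G$ is not an arena, since its infinite plays have outcomes.

Say that $c$ \emph{steers} a session \emph{into} $B\subseteq\Sigma$ \emph{for} $X$ if it can ensure that the session either stops with an outcome in $X$ or adopts an element of $B$.
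A session has boundedly many moves, so backward induction gives
\begin{equation}
\label{eq:det}
c\text{ does not steer it into }B\text{ for }X\iff\cc\text{ steers it into }\Sigma\setminus B\text{ for }X^\C.
\end{equation}
The purpose of dilemmas is that a coalition with a present member never needs to tolerate more than one continuation.

\begin{lemma}[Sessions]
\label{lem:session}
Let $c$ contain a player who is present in a given session, and let $A$ be the set of all $r$ such that $c$ steers the session into $\{r\}$ for $X$.
\begin{enumerate}
\item If $c$ steers the session into a nonempty set $B$ for $X$, then $B\cap A\neq\emptyset$.
\item If $c$ does not steer it into $\emptyset$ for $X$, then $\cc$ steers it into $A$ for $X^\C$.
\end{enumerate}
\end{lemma}

A coalition of two or more players has a member in every session, so it can fix the entire sequence in advance.
A \emph{plan} of $c$ for $X$ is a finite or infinite sequence $s$ with the following properties, where all steering is for $X$.
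For each $m<|s|$, coalition $c$ steers the session at $s|m$ into $\{s_m\}$.
If $s$ is finite, then $c$ steers the session at $s$ into $\emptyset$.
If $s$ is infinite, then $s\in X$.

\begin{lemma}[Plans]
\label{lem:plan}
Let $|c|\geq2$.
If $c$ has a plan for $X$, then $c$ forces $X$ in $G$.
Otherwise $\cc$ forces $X^\C$.
Consequently, the powers in $G$ satisfy (L1)--(L3) for all goals.
\end{lemma}

A plan fits into one real number, which allows $G$ to be shortened.
For a player $a$, the game $S_a$ proceeds as follows.
\begin{enumerate}
\item Player $a$ announces a sequence $s\in\Sigma^\NN$.
\item Each player in turn announces an element of $\NN\cup\{\infty\}$.
If all announce $\infty$, the outcome is $s$.
\item Otherwise let $m$ be the least announced number and $j$ the least player who announced it.
The session at $s|m$ is played.
If it stops, its outcome is the outcome of $S_a$.
Adopting $s_m$ is a fault of $j$, and adopting anything else is a fault of $a$.
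\end{enumerate}

\begin{lemma}[Shortening]
\label{lem:short}
Every coalition $c\neq\{a\}$ forces in $S_a$ all goals that it forces in $G$.
\end{lemma}

The exception is player $a$ alone, who cannot predict the sessions from which it is absent.
The next lemma shows that no other design avoids such an exception.
Its proof writes the plays of the candidate arena into $G$, recording each move in a session that the mover does not attend.

\begin{lemma}[Diagonalization]
\label{lem:diag}
For every $n$-player arena $T$ with outcomes in $\RR^3$, there are a player $i$ and a goal $X$ such that $\{i\}$ forces $X$ in $G$ but not in $T$.
\end{lemma}
\begin{proof}
\emph{Recording plays.}
Fix an injection $\iota:\RR\to\Sigma$.
To each play $p=p_0p_1\dots$ of $T$ assign a sequence $s(p)\in\Sigma^\NN$, built in blocks of $n$ entries.
If move $p_l$ is made by player $j$, then block $l$ has the entry $\iota(p_l)$ at position $ln+j-1$, where $j$ is absent, and the entry $0$ elsewhere.
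If $p$ is finite, the remaining entries are either all $0$ or all $\frac14$.
Choose between these two so that $s(p)$ is not the outcome of $p$.
Since infinite plays have no outcome, no play $p$ has the outcome $s(p)$.

\emph{Assigning a loser.}
The \emph{word} of an outcome $s\in\Sigma^\NN$ is $s$, and the word of $(u,j)$ is $u$.
Give each play $p$ exactly one \emph{loser}:
\begin{enumerate}
\item[(a)] If $p$ is a fault, the loser is the player at fault.
\item[(b)] If $p$ has an outcome outside $O$, the loser is player 1.
\item[(c)] If $p$ has an outcome in $O$ whose word $u$ is not a prefix of $s(p)$, the loser is the chair of the first session $m$ with $u_m\neq s(p)_m$.
\item[(d)] Otherwise $p$ has an outcome $(u,j)$ with $u$ a finite prefix of $s(p)$, and the loser is $j$.
\end{enumerate}
The players cannot all have strategies that avoid being the loser, because their joint play has a loser.
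Let $i$ have no such strategy.
The plays with loser $i$ are the faults of $i$ together with some finite plays, so they form a Borel set.
By Martin's theorem, $N\setminus\{i\}$ has a strategy $\tau$ under which every play has loser $i$.

\emph{Turning $\tau$ into a strategy of $i$ in $G$.}
Two distinct plays $p,p'$ that follow $\tau$ split at a node owned by $i$.
Hence the first difference between $s(p)$ and $s(p')$ is at a session from which $i$ is absent.
There is therefore a function $h$ from finite sequences over $\Sigma$ to $\Sigma$ such that
\begin{equation}
\label{eq:h}
h(s(p)|m)=s(p)_m\quad\text{whenever $p$ follows $\tau$ and $i$ is present in session $m$.}
\end{equation}
Let $\sigma_h$ be the following strategy of $i$ for the session at $t$.
As chair, it makes the motion $h(t)$.
As a voter, it never vetoes, and in a dilemma it picks an element other than $h(t)$.
Let $X\subseteq O$ be the set of outcomes of the plays of $G$ that follow $\sigma_h$.
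Then $\{i\}$ forces $X$ in $G$.

\emph{The contradiction.}
Suppose that $\{i\}$ forces $X$ in $T$, and let $p$ be the play of this strategy against $\tau$.
Its loser is $i$, and it is not a fault of $i$.
So it is not a fault at all and has an outcome in $X$, with some word $u$.
Thus (c) or (d) applies.
In case (c), $i$ chairs the first session $m$ with $u_m\neq s(p)_m$.
But the definition of $\sigma_h$ and \eqref{eq:h} give
\[
u_m=h(u|m)=h(s(p)|m)=s(p)_m.
\]
In case (d), the outcome is $(tr,i)$, where $i$ is a voter in session $|t|$ and $tr$ is a prefix of $s(p)$.
Then \eqref{eq:h} gives $r=h(t)$, whereas the definition of $\sigma_h$ gives $r\neq h(t)$.
Both cases are impossible.
\end{proof}

These lemmas combine into the main result.

\begin{theorem}[Player hierarchy]
\label{thm:main}
For every $n\geq3$, there is a lawful specification $\Gamma$ for $n$ players, consisting of repetition-free \dGL{} games, with the following properties.
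\begin{enumerate}
\item For every player $a$, some repetition-free hybrid game realizes $\Gamma$ for all coalitions except $\{a\}$ and $N\setminus\{a\}$.
In particular, every merger $\Gamma/ab$ is realizable.
\item No $n$-player hybrid game realizes $\Gamma$.
Indeed, for every such game $\alpha$ and every state $\omega$, there is a player $i$ with $E_{\{i\}}^\omega\not\subseteq\Pow(\alpha^{-\{i\}},\omega)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The tree $S_a$ is programmable with formulas over $(\RR,+,\cdot,<,\NN)$, where $s$ is announced as $\#s$ and $\infty$ as $-1$.
Let $\alpha_a$ be its repetition-free implementation.
If $c$ is neither $\{a\}$ nor $N\setminus\{a\}$, then Lemma~\ref{lem:short} applies to both $c$ and $\cc$.
By Lemmas~\ref{lem:plan} and~\ref{lem:compare}, the power of $\alpha_a^{-c}$ in every state is exactly the power of $c$ in $G$.

Since $n\geq3$, each $c$ admits such a player $a$.
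Take the least one and put $\gamma_c=\alpha_a^{-c}$.
This specification has the powers of $G$, so it is lawful by Lemma~\ref{lem:plan}.
The games $\alpha_a$ witness the first claim, as $\{a\}$ and $N\setminus\{a\}$ both separate $a$ from $b$.
The second claim is Lemma~\ref{lem:diag} for the arena $T(\alpha,\omega)$.
\end{proof}

Thus there is no number $n_0$ such that realizability can be checked on the specifications obtained by merging down to $n_0$ players.
Also, Lemma~\ref{lem:diag} makes no use of syntax.
The specification remains unrealizable if hybrid games are extended by arbitrary sets as tests and arbitrary functions in assignments.

\section{Finite Games}
\label{sec:finite}

With finitely many outcomes, Theorem~\ref{thm:sufficient} guarantees a realization of every lawful specification, and the question becomes how long it takes to play.
All moves of a discrete game are binary decisions.
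Its \emph{depth} is the supremum of the number of moves over all its plays.

Let $F$ be an unsatisfiable CNF with variables $v_0,\dots,v_{L-1}$ and no tautological clauses.
The \emph{finite committee game} $G_F$ runs the sessions $0,\dots,L-1$ of Definition~\ref{def:committee} with $\Sigma=\{0,1\}$.
A stop in session $m$ now has the outcome $(m,r,j)$, which forgets the earlier entries.
If all sessions adopt a value, then the result is an assignment to the variables.
As in Example~\ref{ex:majority}, players 1 and 2 then each name a clause that this assignment falsifies, and player 3 selects one of the two as the outcome.
Outcomes are numbered by integers, and $O_F$ denotes their set.

Announcing a whole plan would take $L$ bits.
The next lemma shows that announcing one clause is enough.

\begin{lemma}[Finite shortening]
\label{lem:finshort}
Let $F$ have $K$ clauses.
For each player $a$, there is a discrete game of depth $O(n\log(L+K))$ in which every coalition $c\neq\{a\}$ forces all goals that it forces in $G_F$.
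\end{lemma}

For the lower bound, consider $n$ parties who must find a clause of $F$ that is falsified by an assignment $x\in\{0,1\}^L$.
Party $i$ sees $x_m$ iff player $i$ is present in session $m$.
Let $D(F)$ be the number of bits that they have to broadcast in the worst case, under the best deterministic protocol whose transcript determines the answer.
For fixed $n$ and infinitely many $L$, there are formulas $F_L$ with $L$ variables and $O(L)$ clauses such that
\begin{equation}
\label{eq:gp}
D(F_L)=\Omega\big(\sqrt{L/\log L}\big).
\end{equation}
This follows from Theorems~2 and~3 of G\"o\"os and Pitassi \cite{GP18} with Sherstov's disjointness bound \cite{Sherstov14}.
They give this number-on-the-forehead bound for finding a violated Tseitin constraint on a bounded-degree expander, when each edge value is computed by a constant-size $n$-party gadget.
To obtain $F_L$, encode each gadget argument by a fixed number of bits and write each constraint as constantly many clauses.
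Then number the bits so that those hidden from party $i$ belong to the sessions from which $i$ is absent.

\begin{theorem}[Exponential gap]
\label{thm:gap}
Fix $n\geq3$.
For infinitely many $L$, there is a realizable specification $\Gamma_L$ for $n$ players with $O(L)$ possible outcomes and the following properties.
\begin{enumerate}
\item For every player $a$, a discrete game of depth $O(\log L)$ realizes $\Gamma_L$ for all coalitions except $\{a\}$ and $N\setminus\{a\}$.
In particular, every merger is realizable in depth $O(\log L)$.
\item Every discrete game that realizes $\Gamma_L$ has depth $\Omega(\sqrt{L/\log L})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F=F_L$.
The tree $G_F$ is finite, so it can be written as a discrete game and its powers are lawful.
Define $\Gamma_L$ from the views of the games in Lemma~\ref{lem:finshort}, as in the proof of Theorem~\ref{thm:main}.
By Lemma~\ref{lem:compare}, it has the powers of $G_F$ and satisfies the first claim.

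For $x\in\{0,1\}^L$, let player $i$ use the strategy $\sigma_h$ with $h(t)=x_{|t|}$ in the sessions, and a fixed rule in the final stage.
The set $X_i(x)$ of resulting outcomes is forced by $\{i\}$ and depends only on what party $i$ sees.
Consider an element of $\bigcap_iX_i(x)$.
It is not a stop $(m,r,j)$, since the chair's set requires $r=x_m$ and the set of $j$ requires $r\neq x_m$.
So it is a clause.
For each of its variables $v_m$, membership in the set of the chair of session $m$ shows that $x_m$ falsifies the corresponding literal.
Hence
\begin{equation}
\label{eq:common}
\text{every element of }\textstyle\bigcap_iX_i(x)\text{ is a clause falsified by }x.
\end{equation}
Given a discrete realization, fix an initial state.
Party $i$ selects a strategy that forces $X_i(x)$ and broadcasts its moves.
The joint play is nobody's fault, so its outcome lies in $\bigcap_iX_i(x)$.
The depth is therefore at least $D(F)$, and \eqref{eq:gp} applies.
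\end{proof}

The theorem has a consequence outside game logic.
A Boolean function $\varphi$ belongs to $Q_n$ if any $n$ vectors in $\varphi^{-1}(0)$ have a common zero coordinate.
These are exactly the functions that are bounded below by a circuit of variables and 2-out-of-$(n+1)$ threshold gates, a fact used to build secure multiparty protocols \cite{Cohen13}.
For constant $n$, the least depth of such a circuit equals, up to constant factors, the communication that $n$ parties holding one vector each need to find a common zero \cite[Theorem~6]{KP22}.
For $n=2$ and monotone $\varphi$, this is at most the monotone depth of $\varphi$, because complementing one vector gives an instance of the monotone Karchmer--Wigderson game.
No comparable bound holds for larger $n$.

\begin{corollary}[Threshold depth]
\label{cor:threshold}
Fix $n\geq3$.
For infinitely many $L$, there is a function $\varphi\in Q_n$ on $O(L)$ variables that has a monotone formula of depth $O(\log L)$, while every circuit of variables and 2-out-of-$(n+1)$ threshold gates that is pointwise at most $\varphi$ has depth $\Omega(\sqrt{L/\log L})$.
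\end{corollary}

\section{Conclusion}

This paper studied when two-player hybrid games for the separate coalitions can be assembled into one multiplayer hybrid game.
The classical laws decide the matter for two players and for discrete games, and they guarantee a realization on Borel goals.
On arbitrary goals, every number of players from three onward has an obstruction that no merger detects.
For finite games, the same construction causes an exponential increase in depth.

Two questions are not settled here.
The goal in Lemma~\ref{lem:diag} cannot always be Borel, by Theorem~\ref{thm:sufficient}, and it remains open whether some lawful specification already fails to be realizable on the class of all \dGL{}-definable goals.
It also remains open whether the lower bound in Theorem~\ref{thm:gap} can be raised to $\Omega(L)$.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:arena}]
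The construction is the usual evaluation game.
Plays that are not faults end in a state, and their outcome is the value of $\bar z$ in that state.
Define $T(\alpha,\omega)$ by recursion on $\alpha$.
\begin{itemize}
\item An assignment ends at once in the updated state.
\item The test $?_iQ$ ends in $\omega$ if $Q$ holds there, and is a fault of $i$ otherwise.
\item A continuous game of $i$ is a fault of $i$ if $Q$ fails in $\omega$.
Otherwise $i$ picks a duration for which the unique solution exists and stays in $Q$, and the play ends in the state reached.
\item In $\alpha\cup_i\beta$, player $i$ picks $0$ or $1$, and the corresponding tree follows.
\item In $\alpha;\beta$, the tree $T(\beta,\nu)$ is attached to each play of $T(\alpha,\omega)$ that ends in $\nu$.
\item In $\alpha^{*i}$, player $i$ picks $0$ to end in the current state, or $1$ to play a round of $\alpha$ and then decide again.
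A play with infinitely many rounds is a fault of $i$.
\end{itemize}
Faults inside subgames remain faults of the same player.
By induction, an infinite play is a fault of the player who controls the outermost occurrence of a repetition whose decision is met infinitely often.
Meeting a given set of nodes infinitely often is a $G_\delta$ condition, and any set of finite plays is open.
So $T(\alpha,\omega)$ is an arena.

The duality of the views follows by induction from Table~\ref{tab:views}, since assignments are self-dual, dualization commutes with sequential composition, and double duals cancel.

Next, for every set $X$ of states, $\omega\in\varsigma_{\alpha^{-c}}(X)$ implies that $c$ forces ending in $X$.
This is shown by induction on $\alpha$.
It is immediate for atomic games and choices, and for $\alpha;\beta$ the two strategies are played in succession.
For $\alpha^{*i}$ with $i\in c$, let $Z$ be the set of states from which $c$ forces ending in $X$.
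Stopping at once, or playing one round into $Z$ by the induction hypothesis, shows $X\cup\varsigma_{\alpha^{-c}}(Z)\subseteq Z$.
So $Z$ contains the least fixpoint.
For $i\notin c$, the winning region $Z$ satisfies $Z\subseteq X\cap\varsigma_{\alpha^{-c}}(Z)$.
By the induction hypothesis, $c$ can play every round into $Z$.
The play then ends in $X$, or is a fault of an outsider within some round, or has infinitely many rounds and is a fault of $i$.

Conversely, if $\omega\notin\varsigma_{\alpha^{-c}}(X)$, then $\omega\in\varsigma_{\alpha^{-\cc}}(X^\C)$ by duality.
So $\cc$ forces ending in $X^\C$, and $c$ cannot force ending in $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sufficient}]
Every Borel subset of $\RR^k$ is the projection of a $G_\delta$ subset of $\RR^{k+1}$ \cite{Kechris95}.
Fix an arithmetical enumeration of the rational open boxes, and let $U(y,\bar z)$ say that there is a real $w$ such that for every $m\in\NN$ there is an $l\in\NN$ for which base-4 digit $\langle m,l\rangle$ of $y$ is $1$ and $(\bar z,w)$ lies in box $l$.
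The sections of $U$ include all Borel goals.
Let $\mathcal X$ consist of the sections and their complements.
A goal in $\mathcal X$ is named by a real $y$ and a sign.

Let $\bar x$ list $\bar z$ and the variables of $\Gamma$, and copy their initial values to fresh variables $\bar x_0$.
With $y$ and $\bar w$ also fresh, the formula $\langle\bar x:=\bar x_0;\gamma_c\rangle U(y,\bar z)$ expresses that the section at $y$ lies in $E_c$, and likewise with $\lnot U$ for its complement.
The formula $\langle\bar w:=\bar z;\bar x:=\bar x_0;\gamma_N\rangle\,\bar z=\bar w$ expresses $\bar z\in R$.
The following tree is therefore programmable.

Each player announces a coalition and the name of a goal.
A nonempty coalition $c$ is \emph{formed} if all its members announce $c$ and the same name, and the named goal lies in $E_c$.
Formed coalitions are pairwise disjoint.
Let $Y$ be the intersection of $R$ with their goals.
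Let $j$ be the least player in no formed coalition, or player 1 if there is none.
Player $j$ picks a point of $\RR^k$.
It is the outcome if it lies in $Y$, and otherwise the play is a fault of $j$.

If the formed coalitions cover $N$, then $Y\neq\emptyset$ by (L2) and (L3).
A nonempty coalition $c$ thus forces any $X\in E_c\cap\mathcal X$ by forming with $X$, since $Y\subseteq X$ and since $j\in c$ is possible only when the formed coalitions cover $N$.
The empty coalition forces every $X\in E_\emptyset$ by \eqref{eq:R}, because all outcomes lie in $R$.
Lemma~\ref{lem:compare} gives realization on $\mathcal X$.

If $R$ is countable, then $X\cap R$ is Borel for every goal $X$.
A coalition forces $X$ iff it forces $X\cap R$, which holds iff $X\cap R\in E_c$, and by \eqref{eq:R} iff $X\in E_c$.
Finally, let $\gamma_N$ be discrete.
Since $\emptyset\notin E_N$, each element of $R$ is the outcome of one of its countably many finite plays.
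\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Necessity is clear, as a realization serves as $\beta$.
For a \dGL{} game $\gamma$, let $\gamma[j,i]$ give Angel's controls to $j$ and Demon's to $i$, so that $\gamma^d[j,i]=\gamma[i,j]$.
By induction, its view is equivalent to $\gamma$ for a coalition containing $j$ but not $i$, and to $\gamma^d$ for one containing $i$ but not $j$.
For $n=2$, law (L1) shows that $\beta=\gamma_{\{1\}}[1,2]$ always has the required property.

Given $\beta$, construct a game that saves the initial state and lets each player name a coalition, using fresh variables for both.
\begin{enumerate}
\item If all players name $N$, then player 1 picks $\bar z$.
\item If $n=3$ and both members of a pair $c=N\setminus\{i\}$ name $c$, then $\gamma_c[\min c,i]$ is played.
\item Otherwise $\beta$ is played.
\end{enumerate}
At the end, player 1 must pass the test $\bar z\in R$ from the preceding proof.

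Let $X\in E_c$, so that $X\cap R\in E_c$ by \eqref{eq:R}, and let all members of $c$ name $c$.
The grand coalition reaches case 1 and picks a point of $X\cap R$ by (L3).
For $n=3$, a pair reaches case 2 and forces $X\cap R$ there.
A single player reaches either case 3 or case 2 for the complementary pair, and forces $X\cap R$ by the assumption on $\beta$ or by (L1), respectively.
In each case the final test succeeds whenever it is reached.
The empty coalition forces $X$ because $R\subseteq X$.
Lemma~\ref{lem:compare} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:session}]
For the first claim, let $\sigma$ steer the session at $t$ into $B$.
It suffices to find such a strategy under which at most one element can be adopted.
If the chair belongs to $c$, then $\sigma$ already has this property.
Otherwise $c$ contains a voter $j$.
The chair may confront $j$ with any dilemma, so $(tr,j)\notin X$ holds for at most one $r$.
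Change $\sigma$ so that $j$ vetoes every motion $r$ with $(tr,j)\in X$.
Each play of the new strategy is a play of $\sigma$ or ends with such a veto.
The new strategy thus still steers into $B$, and only the exceptional $r$ can be adopted.

For the second claim, $c$ does not steer the session into $\Sigma\setminus A$.
This is the hypothesis if that set is empty, and follows from the first claim otherwise.
Now apply \eqref{eq:det}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
If $c$ follows a plan, the game either stops in $X$ or produces the infinite plan itself, which lies in $X$.

Suppose that there is no plan.
Let $A_t$ be the set $A$ of Lemma~\ref{lem:session} for the session at $t$.
That lemma applies to every session because $|c|\geq2$.
Call a sequence $s$ \emph{admissible} if $s_m\in A_{s|m}$ for all $m<|s|$.
A finite admissible $t$ is not a plan, so $c$ does not steer the session at $t$ into $\emptyset$ for $X$.
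Hence $\cc$ steers it into $A_t$ for $X^\C$.
By doing so in every session, $\cc$ ensures that the game stops in $X^\C$ or produces an infinite admissible sequence.
Such a sequence is not a plan either, so it lies in $X^\C$.

As $n\geq3$, one of any two complementary coalitions has at least two members.
This gives (L1), and (L2) and (L3) hold in every game tree.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Let $c\neq\{a\}$ force $X$ in $G$.

Suppose first that $a\in c$.
Then $|c|\geq2$, so by Lemma~\ref{lem:plan} there is a plan of some length $M\leq\infty$.
Player $a$ announces it as $s$, padded with zeros if necessary, and all members of $c$ announce $M$.
If everybody announces $\infty$, then the plan is infinite and $s\in X$.
Otherwise a session $m\leq M$ is played.
If $m<M$, then $j\notin c$, and $c$ steers into $\{s_m\}$, which yields an outcome in $X$ or a fault of $j$.
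If $m=M$, then $c$ steers into $\emptyset$, which yields an outcome in $X$.

Suppose now that $a\notin c$, and let $\sigma$ force $X$ in $G$.
An adopted sequence determines all moves that led to it.
Given the announced $s$, let $M$ be the least $m$ such that $s|(m+1)$ cannot be adopted under $\sigma$, or $\infty$ if there is none.
For $c=\emptyset$, this gives $M=\infty$.
All members of $c$ announce $M$.
If everybody announces $\infty$, then $s$ is the outcome of a play that follows $\sigma$, so $s\in X$.
Otherwise a session $m\leq M$ is played.
The prefix $s|m$ is reachable under $\sigma$, and $c$ follows $\sigma$ from there.
A stop then has an outcome in $X$, and adopting an element other than $s_m$ is a fault of $a\notin c$.
If $s_m$ is adopted, then $m<M$, so the player $j$ at fault is not in $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finshort}]
The sessions of $G_F$ depend only on their number.
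Equivalence \eqref{eq:det} and Lemma~\ref{lem:session} hold for them with the same proofs.
Consider the following game.
At most one session is played in it, and a stop in that session gives the outcome.
\begin{enumerate}
\item Each player announces a session number or $\infty$.
If some number is announced, the least one is played, and any adoption is a fault of the least player who announced it.
\item Otherwise each of the players $1,2,3$ names a clause or passes.
If two name the same clause $C$, the least player naming it is the \emph{claimant} $q$.
If not, the claimant is $q=a$, who names any clause $C$.
\item Each player may challenge one variable of $C$.
If nobody does, the outcome is $C$.
Otherwise let $j$ be the least challenger and $v_m$ the variable that $j$ challenged.
Session $m$ is played.
Adopting the value that falsifies the literal of $v_m$ in $C$ is a fault of $j$, and adopting the other value is a fault of $q$.
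\end{enumerate}
This is a finite tree, and balanced binary choices implement it in depth $O(n\log(L+K))$.
Let $c\neq\{a\}$ force $X$ in $G_F$.
Below, $c$ always steers for $X$ and $\cc$ for $X^\C$.

\emph{Step 1.}
Call a session \emph{open} if neither side steers it into $\emptyset$.
By \eqref{eq:det}, both sides steer an open session into $\Sigma$.
Let $M$ be the first session that is not open, or $\infty$ if there is none.
If $M$ is finite, then $c$ steers it into $\emptyset$, since otherwise $\cc$ would do so and would force $X^\C$ in $G_F$.
In particular, $c$ is then nonempty.
All members of $c$ announce $M$.
If session $M$ is played, then $c$ stops it in $X$.
If an earlier session is played, then $c$ steers it into $\Sigma$, and an adoption is the fault of an outsider.
So assume from now on that all sessions are open and step 2 is reached.

Let $A_m$ and $B_m$ be the sets of values $r$ such that $c$, respectively $\cc$, steers session $m$ into $\{r\}$.
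By Lemma~\ref{lem:session}, these sets are nonempty for any side with at least two members.
Call a clause \emph{$c$-backed} if the falsifying value of each of its variables $v_m$ lies in $A_m$, and \emph{$\cc$-backed} if it lies in $B_m$.

\emph{Step 3.}
Coalition $c$ wins this step in each of the following situations.
\begin{enumerate}
\item[(i)] $q\in c$, and $C$ is $c$-backed and lies in $X$.
Then $c$ challenges nothing, and it answers a challenge by steering to the falsifying value.
\item[(ii)] $q\notin c$, and $C$ lies in $X$ or is not $\cc$-backed.
If $C\in X$, then $c$ challenges nothing.
Otherwise some variable $v_m$ of $C$ has a falsifying value $r\notin B_m$, which in particular implies $c\neq\emptyset$.
One member of $c$ challenges $v_m$.
If that challenge is heard, then $c$ steers into $\{1-r\}$ by \eqref{eq:det}, so an adoption is a fault of $q$.
Whenever the challenge of an outsider is heard, $c$ steers into $\Sigma$, and both possible faults belong to outsiders.
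\end{enumerate}

\emph{Step 2.}
Let $g\in\{c,\cc\}$ be the side that contains at least two of the players $1,2,3$.
Then $g$ forces its goal in $G_F$ iff that goal contains a $g$-backed clause.
Indeed, given such a clause, $g$ steers each session to a single value, using the falsifying values on the variables of the clause, and then has the clause selected in the final stage.
Conversely, by Lemma~\ref{lem:session}, the other side can steer each session into the set $A_m$ or $B_m$ that belongs to $g$.
Against a winning strategy of $g$, no session stops, because the goals are disjoint.
The resulting outcome is a $g$-backed clause in the goal of $g$.

If $g=c$, then its members among $1,2,3$ name the same $c$-backed clause in $X$.
This becomes the claimed clause, and (i) or (ii) applies.

If $g=\cc$, then every $\cc$-backed clause lies in $X$, and the members of $c$ pass.
If $q\notin c$, then (ii) applies.
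Otherwise no clause was named twice and $q=a\in c$, so $|c|\geq2$.
Then $A_m$ and $B_m$ are both nonempty.
Playing steering strategies of the two sides against each other shows that every element of $A_m$ equals every element of $B_m$.
Thus $A_m=B_m=\{s_m\}$ for an assignment $s$.
Player $a$ names a clause falsified by $s$.
It is backed by both sides, so it lies in $X$ and (i) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Let $F=F_L$, and index the variables of $\varphi$ by the disjoint union $V$ of $O_F$ and $N$.
Let $\mathcal E$ consist of the sets $Z\subseteq V$ that have a \emph{witness}, i.e.\ a player $i$ such that $N\setminus\{i\}\subseteq Z$ and $\{i\}$ forces $Z\cap O_F$ in $G_F$.
Put $\varphi(y)=0$ iff the set of zero coordinates of $y$ lies in $\mathcal E$.

Take $n$ sets in $\mathcal E$ and a witness for each.
A player who is not among these witnesses belongs to all $n$ sets.
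If there is no such player, then the witnesses are distinct, and (L2) and (L3) give a common outcome.
So $\varphi\in Q_n$.

For $a\neq i$, the game of Lemma~\ref{lem:finshort} gives $\{i\}$ exactly its power in $G_F$, by Lemma~\ref{lem:compare}.
Read the nodes of $i$ as disjunctions, the other nodes as conjunctions, outcomes as variables and faults as constants.
This is a monotone formula of depth $O(\log L)$ for that power.
Hence $\mathcal E$ has such a formula as well, and its dual computes $\varphi$.
The constants can be eliminated because $\varphi$ is not constant.

Finally, given an assignment $x$, party $i$ knows the set $X_i(x)\cup(N\setminus\{i\})\in\mathcal E$.
By \eqref{eq:common}, a common element of these $n$ sets is a clause falsified by $x$.
Finding a common zero therefore takes at least $D(F)$ bits.
The claim follows from \eqref{eq:gp} and \cite[Theorem~6]{KP22}.
\end{proof}

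\end{document}
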